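# REWINDABLE BUT PRIVATE: WHAT A GRADIENT SERVICE CAN ANSWER WITHOUT A TRUSTED REGISTER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A host that can copy a confidential virtual machine can ask it for the "next" gradient many times. Private training systems can stop this by calling an external register before each answer. We ask what is possible without that call, for arbitrary protocols that return averages of bounded per-record quantities. At constant error and privacy, independent noise lets $n$ records survive about $n^2$ copies. We prove three theorems about going further.

First, under zero-concentrated privacy, a service that exceeds this number by a large enough constant factor can be replaced by one purely private publication. The publication uses $\mathrm{poly}(n)\log T$ records and answers $T$ adaptive queries, with error three times the service's bias plus any chosen constant. The reduction is not efficient, but its bound is independent of the model and of the record size.

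Second, under $(\varepsilon,\delta)$-privacy no such reduction exists. For every $K$ there are kernel queries that a register-free service answers from $O(\varepsilon^{-1}\log(1/\delta))$ records, privately against any $K$ queries. A publication from $N$ records with $\delta\le 1/(200N)$ needs $N$ to grow polynomially with the dimension.

Third, for $\{0,1\}$-valued queries under $(\varepsilon,\delta)$-privacy, the need for a register is all or nothing. Families of finite Littlestone dimension are known to need none. For every other family, each accurate protocol that survives $K\gg n^2$ copies with $\delta\ll1/n$ has a run in which every step calls the register with probability close to one.

## 1 INTRODUCTION

Trusted hardware hides a program's memory from its host, but the host can often save that memory and run it again. This is a problem for differential privacy, where each answer spends part of a budget. ELEPHANTDP protects a query budget by state continuity (Jin et al., 2024). DP-ATTEST (Anonymous, 2027) treats training, and charges each DP-SGD step against an external register before serving it. To save round trips it prepays windows of steps. Its guarantee then needs condition (vii) of its Proposition 1: either live memory cannot be cloned inside a window, or windows have length one.

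Both the register and condition (vii) are burdens, so one would like to know whether a better protocol could remove them. Such a protocol could correlate its noise across copies, precompute a secret summary of the data, or call the register only on queries it finds dangerous.

**The gap.** Dwork, Naor and Vadhan (2012) showed that a stateless mechanism cannot answer much more than $n^2$ *arbitrary* counting queries. A gradient service, however, answers the queries of one model. Some query families are plainly safe under unlimited copying, because a private summary that answers them all can be published. The lower bound does not say whether these are the only ones, or whether occasional register calls suffice for the rest.

**Our approach.** A snapshot defines a random table, holding the answer it would give to each possible next query. A host with $K$ copies reads $K$ entries. We study what privacy of every $K$ entries implies about the whole table. Our contributions are:

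- **A reduction from rewinding to publishing.** Under zero-concentrated privacy, a family that can be served through a large constant times $n^2$ copies can be published from $\mathrm{poly}(n)$ records, at about three times the error (Theorem 1).
- **A separation under approximate privacy.** For each $K$, some families can be served through $K$ copies from a number of records independent of $K$ and of the dimension, although the cost of publishing them is unbounded in the dimension (Theorem 2).
- **A lower bound on register calls.** For counting queries of infinite Littlestone dimension, surviving many copies requires a call at essentially every step of some run. This holds even if the decision to call depends on the data and on the query (Theorem 3).

Section 2 gives the model, Sections 3 and 4 state the results, and Section 5 discusses prior work and limitations. Appendix A contains the proofs.

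## 2 BACKGROUND AND THREAT MODEL

**Queries.** A *family* is a function $g:U\times X\to[-1,1]$, where $U$ is the set of queries and $X$ the set of records. In training, $u$ is a model together with a unit direction, and $g(u,x)$ is the clipped gradient of $x$ in that direction, divided by the clipping norm. For a dataset $D\in X^n$, let $g(u,D)$ be the average over its records and let $g(D)=(g(u,D))_{u\in U}$. Define $g(\mu)$ likewise for a distribution $\mu$. The sets $U$ and $X$ are finite, except in Theorem 3.

**Planes and registers.** A *plane* is any randomized interactive program that is initialised once with $D$ and then answers queries. In DP-ATTEST it corresponds to the accountant and data plane together. The plane may call a *register*, an arbitrary trusted party that cannot be copied or rewound and may itself hold $D$. A step is *local* if the plane makes no call between receiving the query and answering it.

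**Attacker.** The host cannot read the plane's memory, but can copy it. It sees when the plane attempts a call and can block the call. A *$K$-copy host* submits a fixed prefix of queries, takes one snapshot, and gives one query to each of at most $K$ copies. These queries may be random but are chosen in advance. For each copy, the host records the local answer or the fact that a call was attempted, and discards the copy. Theorems 1 and 3 assume privacy only against these weak hosts. The plane of Theorem 2 resists every host that makes at most $K$ queries in total.

**Privacy.** Neighbouring datasets differ by replacing one record. Privacy refers to the host's whole view, including its coins. We use $(\varepsilon,\delta)$-DP and $\rho$-zCDP. The latter bounds the Rényi divergence of every order $a>1$ by $a\rho$. By group privacy, it bounds the KL divergence between the views on any two datasets by $\rho n^2$ (Bun & Steinke, 2016).

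**Publications.** A *publication* is the output of one private computation on the dataset. Queries are afterwards answered from that output alone, so no register or trusted hardware is needed.

**The baseline.** For any family, a plane can answer $u$ with an independent sign of mean $(1-\alpha)g(u,D)$. This has bias at most $\alpha$ and is $2/(\alpha n)$-DP. By composition it is $\rho$-zCDP for up to $\alpha^2\rho n^2/2$ queries, however they are spread over copies.

## 3 WHAT A REWINDABLE PLANE CAN SERVE

### 3.1 CONCENTRATED PRIVACY: A PUBLICATION CAN REPLACE THE PLANE

**Theorem 1 (rewinding reduces to publishing).** *There is an absolute constant $C$ with the following property. Let $\rho,\eta\in(0,1]$. Suppose a plane for a finite family $g$ holds $n$ records, and that:*

*(i) after some fixed prefix, possibly empty, the next step is local for every dataset and query;*

*(ii) the answer at that step lies in $[-1,1]$, and its expectation is within $\alpha$ of $g(u,D)$ for every $D$ and $u$; and*

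*(iii) the plane is $\rho$-zCDP against $K$-copy hosts, where $K\ge C\max(1,\rho n^2)/\eta^2$.*

*Then for all $\varepsilon,\beta\in(0,1]$, $T\ge1$ and*
$$N\ \ge\ C\,n^{10}\,\eta^{-13}\,\varepsilon^{-1}\log(2T/\beta),$$
*there is an $(\varepsilon,0)$-DP publication on $N$ records from which a public procedure answers any $T$ adaptively chosen queries. On every dataset, with probability at least $1-\beta$, all $T$ answers have error at most $3\alpha+\eta$.*

In the accuracy claim, each query may depend on the procedure's earlier answers. Privacy holds against anyone who reads the entire publication.

For fixed $\alpha$ and $\eta$, the threshold in (iii) is tight up to a constant. The baseline reaches $K=\Omega(\rho n^2)$ for every family, including those of Theorem 2, whose publications need arbitrarily many records.

The proof draws two facts from (iii). Sample averages of $g$ converge uniformly over all queries. Also, the correct answers for any data distribution are close to the mean of a low-KL reweighting of the tables that the plane produces *on dummy data*. The publication is a private selection of such dummy tables (Section A.2).

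### 3.2 APPROXIMATE PRIVACY: IT CANNOT

Fix $\alpha\in(0,1/4]$ and integers $K,d\ge1$. Put $J=\lceil3/\alpha\rceil$, $r_j=(4K)^j$ and $\Lambda=4r_{J+1}$. Let $U=X=(\mathbb Z/\Lambda\mathbb Z)^d$, and let $\mathrm{dist}$ be the largest circular distance in any coordinate. Define the radial kernel
$$g(u,x)=\frac1J\sum_{j=1}^J\psi\!\left(\frac{\mathrm{dist}(u,x)}{Kr_j}\right),\qquad \psi(t)=\min\{1,(2-t)_+\}.\tag{1}$$
It equals $1$ at distance at most $1$, and $0$ at distance at least $\Lambda/8$.

**Theorem 2 (a rewindable plane that no publication matches).** *For the family (1):*

*(a) For all $\varepsilon,\delta\in(0,1]$, there is a plane with no register on*
$$n=O\big(\alpha^{-3}\varepsilon^{-1}\log(1/(\alpha\delta))\big)$$
*records that answers each fixed query on each dataset with expected error at most $\alpha$. It is $(\varepsilon,\delta)$-DP against every adaptive host that makes at most $K$ queries across all copies.*

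*(b) Suppose a publication on $N$ records is $(1,\frac1{200N})$-DP and answers each fixed query on each dataset with expected error at most $1/4$. Then $N=\Omega\big((d/\Lambda^2)^{1/9}\big)$.*

In (a), $n$ depends on neither $K$ nor $d$. Hence Theorem 1 fails for $(\varepsilon,\delta)$-DP planes, even if its threshold for $K$ and its bound on $N$ are replaced by arbitrary functions of $n$.

The plane secretly picks records that have many close neighbours, and answers with noisy kernel values at those records. With $K$ queries, the host cannot tell a chosen record from its neighbours. A publication would have to commit to a description of their location, and this cannot be done stably in high dimension (Section A.3).

## 4 MUST EVERY STEP CALL THE REGISTER?

Condition (i) of Theorem 1 covers prepaid windows. It does not cover a plane that inspects the query and its data before deciding whether to call. We now allow that.

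Let $g$ take values in $\{0,1\}$. Call a $T$-step plane *$\beta$-correct* if, for every dataset and fixed query sequence, each answer has error below $1/2$ with probability at least $1-\beta$. For an $(\varepsilon,\delta)$-DP plane, put
$$\tau=\frac{e^\varepsilon-1}{\sqrt K}+2\delta .$$

If a countable family has finite Littlestone dimension, then for any positive $\varepsilon$, $\delta$, error and failure probability, some finite number of records suffices for a publication that answers all its queries simultaneously (Ghazi et al., 2021a). Such a family needs no register. Every other family is at the opposite extreme.

**Theorem 3 (every step must call).** *Let $g$ be a countable $\{0,1\}$-valued family of infinite Littlestone dimension. Consider a $\beta$-correct $T$-step plane on $n$ records that is $(\varepsilon,\delta)$-DP against $K$-copy hosts. For every $\xi>0$, there are a dataset and a sequence of $T$ queries on which each step is local with probability at most $2\beta+n\tau+\xi$.*

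The bound is small when $\beta$ is small, $\varepsilon\le1$, $K\gg\varepsilon^2n^2$ and $\delta\ll1/n$. Conversely, one call per step removes all dependence on $K$, since the register can run an ordinary private mechanism itself.

The theorem already applies to the one-parameter loss $(w-x)_+$ over the rationals, whose gradients are threshold queries. With a call at each step, $O(\log T)$ records suffice for these at fixed privacy and error (Bun et al., 2017).

The proof uses Ramsey's theorem and so needs very large domains. For one family, a polynomial domain and random inputs are enough.

**Proposition 1.** *Let $X=[d]$, $U=\{0,1\}^d$ and $g(u,x)=u_x$. For a plane as in Theorem 3, on independent uniform records and queries, each step is local with probability at most $2\beta+n(\tau+e^\varepsilon/\sqrt d)$.*

## 5 DISCUSSION

**What the findings mean.** A confidential machine offers secret memory, and a register adds memory that cannot be rewound. Under zCDP, once the number of copies is well past the baseline, secret memory alone saves at most a polynomial number of records over publishing. Under $(\varepsilon,\delta)$-DP it can save arbitrarily many.

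**Relation to prior work.** The closest result is that of Dwork et al. (2012), who separate stateless from stateful mechanisms on unrestricted counting queries. Cohen et al. (2026) study related mechanisms that forget a prefix of their queries. Lemma 2 and Proposition 1 extend the phenomenon found by Dwork et al. to general families and to optional register calls. The new statements are the reduction for every family, its failure under approximate privacy, and the call bound for every family of infinite Littlestone dimension. Ghazi et al. (2023) use obfuscated programs to separate computational from statistical privacy on a different task. Theorem 2 is unconditional and concerns linear queries, but limits the attacker's queries instead of its time.

Several tools are borrowed.

- Lemmas 1 and 3 are dense-model arguments (Reingold et al., 2008; Mironov et al., 2009). The conclusion of Lemma 1 is an approximate factorization, as in Edmonds et al. (2020).
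- The public law of tables acts as a probabilistic representation (Beimel et al., 2013; Feldman & Xiao, 2014).
- We use stability of regularized minimization (Shalev-Shwartz et al., 2010), and the links between privacy, replicability and correlated sampling (Ghazi et al., 2021b; Bun et al., 2023).
- Adaptive queries are handled by multiplicative weights (Hardt & Rothblum, 2010) and transcript counting (Dwork et al., 2015). The final resampling follows Bun et al. (2015).
- The Ramsey step follows Alon et al. (2019).
- Weighting records by their neighbours resembles FriendlyCore (Tsfadia et al., 2022). Family (1) is a form of approximate near-neighbour counting (Andoni et al., 2023).

**Implications.** Condition (vii) of DP-ATTEST is not peculiar to its design. On the families of Section 4, no accurate protocol with prepaid local steps survives sufficiently many live copies. A deployment serving such families must limit copying or pay for a round trip per step.

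**Threats to validity.** Theorem 1 has a large exponent and ignores running time, so a plane could still be much more practical than a publication. Our accuracy notion concerns gradient answers, not the final model, and a fixed training program run wholly inside the machine is outside these bounds. The family in Theorem 2 depends on $K$, and the separation needs $d>\Lambda^2=K^{\Theta(1/\alpha)}$. Long records are unavoidable for a superpolynomial gap (Remark 1).

## 6 CONCLUSION

We compared rewindable planes with publications and with planes that call a register. The first comparison gives a polynomial reduction under zCDP and an unbounded separation under $(\varepsilon,\delta)$-DP. The second shows that counting queries need either no calls or, in the worst case, a call at every step. It remains open whether Theorem 1 holds under $(\varepsilon,\delta)$-DP for $\{0,1\}$-valued families, or when $K$ also exceeds a polynomial in the record length.

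## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been refereed or machine-checked.

## A PROOFS

### A.1 THE TABLE OF A SNAPSHOT

Fix a prefix, a finite query set $U$, and a possibly randomized rule that turns a copy's outcome into a sign. From one snapshot, run one copy on each $u\in U$ and apply the rule independently. This gives a random *table* $f\in\{\pm1\}^U$, whose law on dataset $D$ we call $P_D$. A $K$-copy host can sample any $K$ entries with their correct joint law. For any law $P$ on tables, write $\bar P=\mathbb E_Pf$.

Let $\Phi\in[-1,1]$ be a function of such a host's view. For neighbours $D,D'$,
$$|\mathbb E_D\Phi-\mathbb E_{D'}\Phi|\le\chi\,(\mathbb E_{D'}\Phi^2)^{1/2}+2\delta.\tag{2}$$
Under $\rho$-zCDP this holds with $\chi=\sqrt{e^{2\rho}-1}$ and $\delta=0$, by Cauchy–Schwarz. Under $(\varepsilon,\delta)$-DP it holds with $\chi=e^\varepsilon-1$, by applying the privacy inequalities to the positive and negative parts of $\Phi$. In both cases put $\tau=\chi/\sqrt K+2\delta$.

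**Lemma 1.** *Fix all records but one, call them $z$, and fix a record $x_0$. For every $x$ there is $h_x\in L^2(P_{z,x_0})$ of norm at most $\chi$ such that*
$$\big\|\bar P_{z,x}-\bar P_{z,x_0}-\mathbb E_{P_{z,x_0}}[h_x(f)f]\big\|_\infty\le\tau.$$

*Proof.* Let $\theta\in\mathbb R^U$ with $\|\theta\|_1=1$. The host draws $u_1,\dots,u_K$ independently from $|\theta|$ and computes
$$\Phi_\theta=\frac1K\sum_{i=1}^K\mathrm{sign}(\theta_{u_i})f(u_i).$$
Given $f$, this has mean $\langle\theta,f\rangle$ and variance at most $1/K$. So (2) gives
$$\langle\theta,\bar P_{z,x}-\bar P_{z,x_0}\rangle\le\chi\,\|\langle\theta,f\rangle\|_{L^2(P_{z,x_0})}+\tau\|\theta\|_1.$$
By homogeneity this holds for all $\theta$. The right side is the support function of the compact convex set $\{\mathbb E[hf]:\|h\|\le\chi\}+[-\tau,\tau]^U$. That set therefore contains $\bar P_{z,x}-\bar P_{z,x_0}$. □

### A.2 PROOF OF THEOREM 1

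Put $R=\max(1,\rho n^2)$. We assume $\eta\le1/31$ and $K\ge36R/\eta^2$, and prove error $3\alpha+31\eta$. Replacing $\eta$ by $\eta/31$ gives the theorem.

Round each answer to a random sign with the same mean. Then $\|\bar P_D-g(D)\|_\infty\le\alpha$ for all $D$. Since $\rho\le1$, we have $n\chi\le3\sqrt R$. Let $P_0$ be the table law on a fixed public dataset, and set
$$\lambda=\eta/R,\qquad b=n+\lceil9R/\eta^2\rceil.$$
All minimizations below are over laws supported on the support of $P_0$.

**Lemma 2.** *For every distribution $\mu$ on $X$, $\ \mathbb E_{S\sim\mu^b}\|g(S)-g(\mu)\|_\infty\le2\alpha+2\eta$.*

*Proof.* Let $H_i(S)$ be the mean table when the first $i$ records are drawn without replacement from $S$ and the rest independently from $\mu$. Then $H_n(S)$ is within $\alpha$ of $g(S)$, and $H_0$ is within $\alpha$ of $g(\mu)$.

To compare $H_i$ with $H_{i-1}$, use Jensen's inequality to condition on the positions of the first $i-1$ draws and on all records $z$ other than the $i$-th. The unused $b-i+1$ entries of $S$ are still independent draws from $\mu$. The conditional difference is the average of $\bar P_{z,x}$ over these entries, minus its expectation.

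By Lemma 1, its sup norm is at most $\|\hat h-\mathbb E_\mu h_x\|_{L^2}+2\tau$, where $\hat h$ is the corresponding average of the $h_x$. The first term has expectation at most $\chi/\sqrt{b-i+1}$. Summing over $i$ gives the bound
$$2\alpha+\frac{n\chi}{\sqrt{b-n+1}}+2n\tau\le2\alpha+2\eta.\qquad\square$$

**Lemma 3.** *For every $\mu$ there is a law $P$ with $\|\bar P-g(\mu)\|_\infty+\lambda\,\mathrm{KL}(P\|P_0)\le\alpha+2\eta$.*

*Proof.* By convexity it suffices to treat a point mass at $x$. Let $D=(x,\dots,x)$. For $0<\|\theta\|_1\le1/\lambda$, let $\Phi=\|\theta\|_1\Phi_{\theta/\|\theta\|_1}$. The host's views on $D$ and on the public dataset have KL divergence at most $R$. The Donsker–Varadhan inequality, followed by Hoeffding's lemma given $f$, yields
$$\langle\theta,\bar P_D\rangle\le R+\log\mathbb E_0e^{\Phi}\le R+\log\mathbb E_{P_0}e^{\langle\theta,f\rangle}+\frac1{2\lambda^2K}.$$
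The last term is at most $R$. By the minimax theorem and the Gibbs variational formula,
$$\min_P\Big[\mathrm{KL}(P\|P_0)+\tfrac1\lambda\|\bar P_D-\bar P\|_\infty\Big]=\max_{\|\theta\|_1\le1/\lambda}\Big[\langle\theta,\bar P_D\rangle-\log\mathbb E_{P_0}e^{\langle\theta,f\rangle}\Big]\le2R.$$
Multiply by $\lambda$ and use $\|\bar P_D-g(D)\|_\infty\le\alpha$. □

Steps 1–3 build a $(1,0)$-DP algorithm that is accurate on independent samples from any $\mu$. Step 4 passes to a fixed dataset.

*Step 1: independent samples find nearly the same law.* Let $P^\star$ minimize
$$G(P)=\mathbb E_{S\sim\mu^b}\|\bar P-g(S)\|_\infty+\lambda\,\mathrm{KL}(P\|P_0).$$
Lemmas 2 and 3 give $G(P^\star)\le3\alpha+4\eta$. Also $G(P^\star)\le G(P_0)\le2$. Hence, using Jensen's inequality,
$$\|\bar P^\star-g(\mu)\|_\infty\le3\alpha+4\eta,\qquad\mathrm{KL}(P^\star\|P_0)\le2/\lambda.\tag{3}$$

A *voter* receives $m=\lceil16/(\lambda\eta)^2\rceil$ blocks of $b$ samples. It computes the minimizer $\hat P$ of $\hat G$, in which the expectation over $S$ is replaced by the average over its blocks.

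By Pinsker's inequality, both objectives are $\lambda$-strongly convex in $\|\cdot\|_1$. Each block's loss is 1-Lipschitz in that norm. If replacing one block moves $\hat P$ by $\Delta$, adding the two optimality inequalities gives $\lambda\Delta^2\le2\Delta/m$. Exchanging each block with an independent one therefore shows that $\mathbb E[G(\hat P)-\hat G(\hat P)]\le2/(\lambda m)$. Since $\mathbb E\hat G(\hat P)\le G(P^\star)$,
$$\tfrac\lambda2\,\mathbb E\|\hat P-P^\star\|_1^2\le\mathbb EG(\hat P)-G(P^\star)\le\frac2{\lambda m}.$$
Thus $\mathbb E\|\hat P-P^\star\|_1\le\eta/2$.

*Step 2: the voters select one table privately.* Let $\log A=(2/\lambda+1)/\eta$ and $H=\lceil2A/\eta\rceil$. Independently of the data, draw $H$ independent pairs $(f_i,t_i)$ from $P_0\times\mathrm{Unif}[0,A]$. A law with density $p$ relative to $P_0$ *accepts* $i$ if $t_i\le p(f_i)$. Its *choice* is the first accepted index, or $H$ if there is none.

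Let $p^\star$ be the density of $P^\star$. By (3) and Markov's inequality for $(\log p^\star)_+$, we have $P^\star(p^\star>A)\le\eta$. So $Z=\mathbb E_{P_0}\min(p^\star,A)\ge1-\eta$. The probability that $P^\star$ accepts nothing is at most $e^{-ZH/A}\le\eta$. An accepted table has density $\min(p^\star,A)/Z$. Hence the table chosen by $P^\star$ has law within total variation $2\eta$ of $P^\star$.

The choices of $\hat P$ and $P^\star$ differ only if the first index accepted by either is not accepted by both. This has probability at most $\mathbb E\|\hat P-P^\star\|_1/Z\le\eta$.

Take $v=\lceil6\log(H/\eta)\rceil$ voters on disjoint samples, each voting for its choice. Output $f_i$ with probability proportional to $\exp(\mathrm{votes}(i)/2)$. One sample affects one vote, so this is $(1,0)$-DP.

By Markov's inequality, at least two thirds of the voters agree with $P^\star$, except with probability $3\eta$. In that case a different index is output with probability at most $He^{-v/6}\le\eta$. The output law is thus within total variation $6\eta$ of $P^\star$, and its mean is within $12\eta$ of $\bar P^\star$ in sup norm.

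*Step 3: adaptive queries.* Repeat Step 2 independently $k$ times on disjoint samples, and publish the average table $a$. This is still $(1,0)$-DP. Call $u$ *good* if $|a(u)-\bar P^\star(u)|\le13\eta$. By Hoeffding's inequality, a fixed $u$ fails to be good with probability at most $2e^{-k\eta^2/2}$.

The public procedure keeps a law $Q$, initially $P_0$. On query $u$, while $|a(u)-\bar Q(u)|>14\eta$, it reweights $Q$ by $e^{\eta sf(u)}$, where $s=\mathrm{sign}(a(u)-\bar Q(u))$. It then answers $\bar Q(u)$. It makes at most $c=\lceil4R/\eta^3\rceil$ updates in total.

At an update on a good query, $s(\bar P^\star(u)-\bar Q(u))>\eta$. By Hoeffding's lemma, $\mathrm{KL}(P^\star\|Q)$ then falls by at least $\eta^2/2$. By (3), the cap $c$ blocks no update while all queries are good. All answers are then within $14\eta+13\eta+(3\alpha+4\eta)=3\alpha+31\eta$ of the true values under $\mu$.

Fix the analyst's coins. The queries and answers are determined by the list of steps and signs of the updates. So all possible queries lie in a fixed set of size at most $T(2T+1)^c$. Taking
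$$k=\big\lceil2\eta^{-2}\log\big(2T(2T+1)^c/\beta\big)\big\rceil$$
makes them all good with probability at least $1-\beta$. Since $R\le n^2$, the number of samples is
$$M=kvmb=O\big(n^{10}\eta^{-13}\log(2T/\beta)\big).$$

*Step 4: a fixed dataset.* Given $N\ge3M/\varepsilon$ records, draw the $M$ samples from them with replacement. Accuracy follows by taking $\mu$ to be the empirical distribution.

For privacy, let $Y\sim\mathrm{Bin}(M,1/N)$ count the draws of the differing record. Fix an output event and let $p_0$ be its probability given $Y=0$, which is the same on both datasets. Redrawing those $Y$ samples from the other records shows, by group privacy, that its probability given $Y$ lies in $[e^{-Y}p_0,e^Yp_0]$. The privacy ratio is therefore at most $\mathbb Ee^Y/\mathbb Ee^{-Y}\le e^{eM/N}\le e^\varepsilon$. □

**Remark 1.** Suppose instead that the plane is $(1,\delta)$-DP, with $K\ge Cn^2/\eta^2$ and $\delta\le\eta/(Cn)$. Lemma 2 still holds, with $b=O(n^2/\eta^2)$. Lemma 3 holds with $R=1+\log|X|$ if $P_0$ is the uniform mixture over $x$ of the product laws with means $g(\cdot,x)$. The conclusion of Theorem 1 follows with an extra factor polynomial in $\log|X|$.

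### A.3 PROOF OF THEOREM 2

**(a) The plane.** Set
$$m=\lceil144/\alpha^2\rceil,\quad\xi=\frac\varepsilon{2m},\quad k=\Big\lceil\frac{3+\log(m/\delta)}\xi\Big\rceil,\quad n=\lceil6k/\alpha\rceil.$$
At initialisation, the plane draws $m$ independent secret tables, each as follows.

1. Choose $j\in[J]$ uniformly.
2. Let $s_i$ be the largest size of a set of indices that contains $i$ and whose records are pairwise within distance $r_j$. Put $w_i=\min\{1,e^{\xi(s_i-2k)}\}$.
3. Choose index $i$ with probability $w_i/(2n)$. Choose a blank with the remaining probability $w_\perp\ge1/2$.
4. Fill the table with independent signs. Entry $u$ has mean $\frac12\psi(\mathrm{dist}(u,x_i)/(Kr_j))$, or mean $0$ for a blank.

The answer to $u$ is $\frac4m\sum_{l=1}^mf_l(u)$, clipped to $[0,1]$. The state never changes, so any host with $K$ queries learns at most $K$ entries of each table.

*Accuracy.* The mean of $4f(u)$ is $g(u,D)$ with each term multiplied by its weight $w_i$. Fix $j$. The records within $r_j/2$ of $u$ are pairwise within $r_j$, so either they all have weight one or there are fewer than $2k$ of them. Records at distance at least $2Kr_j=r_{j+1}/2$ contribute nothing. The remaining records lie in a shell, and the shells for different $j$ are disjoint. The bias is therefore at most $2k/n+1/J\le2\alpha/3$. The standard deviation is at most $4/\sqrt m\le\alpha/3$, and clipping cannot increase the error.

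*Privacy.* Fix $j$, and let $G_x$ be the table law when the chosen record is $x$. Let $E$ be a *cylinder*, meaning an event that fixes at most $K$ entries. If $\mathrm{dist}(x,x')\le r_j$, the sign probabilities under $G_x$ and $G_{x'}$ are at least $1/4$ and differ by at most $1/(4K)$. Hence
$$G_x(E)\le(1+1/K)^KG_{x'}(E)\le e\,G_{x'}(E).\tag{4}$$

Let $D,D'$ differ at index 1, and mark quantities for $D'$ by primes. For $i\ne1$ we have $|s_i-s_i'|\le1$, so $w_i$ and $w_i'$ agree within a factor $e^\xi$. It follows that $w_\perp-w'_\perp\le(\xi+1/n)/2\le\xi$, and so $w_\perp\le e^{2\xi}w'_\perp$. There are two cases for index 1.

- If $s_1\le k$, its component of the mixture has mass at most $e^{-\xi k}\le\delta/m$. Remove that component.
- If $s_1>k$, a set attaining $s_1$ contains at least $k$ other indices $i$. Each has $w_i\ge w_1$ and $\mathrm{dist}(x_i,x_1)\le r_j$. By (4), $w_1G_{x_1}(E)\le\frac ek\sum_{i\ne1}w_iG_{x_i}(E)$, and $e/k\le\xi$.

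Average over $j$. After removing mass at most $\delta/m$, in a way that does not depend on $E$, every cylinder has probability under $D$ at most $e^{2\xi}$ times its probability under $D'$.

For a host with fixed coins, each transcript of table entries is a product of $m$ cylinders. Multiplying the bounds gives ratio $e^{2m\xi}=e^\varepsilon$, after removing mass at most $\delta$. Summing over transcripts proves $(\varepsilon,\delta)$-DP.

**(b) The lower bound.** Let $\mathcal A(D)$ be the law of the publication. Put $\delta=1/(200N)$, $b=(200N)^2$ and $M=Nb$. Draw a location $y$ uniformly from $(\mathbb R/\Lambda\mathbb Z)^d$. Let $\mu_y$ round each coordinate independently and without bias to an adjacent integer. Let $Q_y$ be the law of the publication on $N$ samples from $\mu_y$. View $\Psi(y)=\sqrt{Q_y}$ as a unit vector in $L^2$ of a common dominating measure.

*Step 1: moving all coordinates slightly changes little.* Draw a sample $S$ of $N$ blocks of $b$ records from $\mu_y$. Let $Q_S$ be the law of the publication when record $i$ is drawn uniformly from block $i$.

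For fixed other records $z$, privacy gives $\mathcal A(z,x)=h_x\mathcal A(z,x_0)+\nu_x$, where $0\le h_x\le e$ and $\nu_x$ is a nonnegative measure of mass at most $\delta$. Replacing one block by $\mu_y$ therefore changes the law by at most $e/\sqrt b+2\delta$ in expected $L^1$ norm. Summing over the blocks,
$$\mathbb E\|Q_S-Q_y\|_1\le N(e/\sqrt b+2\delta)<1/40.$$
Draw $y'$ afresh from the posterior of $y$ given $S$. Then $(y',S)$ has the same law as $(y,S)$, so
$$\mathbb E\|\Psi(y)-\Psi(y')\|^2\le\mathbb E\|Q_y-Q_{y'}\|_1<1/20.\tag{5}$$

*Step 2: that move has a spectral gap.* The transition $y\to y'$ acts independently on the coordinates. In one coordinate the $M$ samples lie in some $\{a,a+1\}$. If $i$ of them equal $a+1$, then $\kappa=aM+i\bmod\Lambda M$ is a sufficient statistic. The chains $y\to\kappa\to y'$ and $\kappa\to y\to\kappa'$ are positive semidefinite and have the same nonzero eigenvalues.

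Given $y\in[a,a+1]$, the number of upward roundings among $2M$ samples is uniform on $\{0,\dots,2M\}$. Given that it is $2i+1$, the split $(i,i+1)$ between the two halves is a most likely one among at most $M+1$. So every ordered adjacent pair $(\kappa,\kappa+1)$ has probability at least $1/(6\Lambda M^2)$ in the second chain.

Any function $\varphi$ on the cycle satisfies $\mathrm{Var}\,\varphi\le\Lambda M\sum_\kappa(\varphi(\kappa+1)-\varphi(\kappa))^2$, by Cauchy–Schwarz. The spectral gap is thus at least $\gamma=1/(6\Lambda^2M^3)$.

*Step 3: moving one coordinate far also changes little.* Suppose $d\ge1/\gamma$. Let $y''$ be $y$ with one uniformly chosen coordinate redrawn. Take the orthogonal Efron–Stein decomposition $\Psi=\sum_{I\subseteq[d]}\Psi_I$, and let $W_I=\mathbb E\|\Psi_I\|^2$. Then
$$\mathbb E\|\Psi(y)-\Psi(y'')\|^2=2\sum_I\frac{|I|}dW_I,\qquad\mathbb E\|\Psi(y)-\Psi(y')\|^2\ge2\sum_I\big(1-(1-\gamma)^{|I|}\big)W_I.$$
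By concavity, $1-(1-\gamma)^{|I|}\ge\frac{|I|}d(1-(1-\gamma)^d)\ge\frac{|I|}{2d}$. With (5), this gives $\mathbb E\|\Psi(y)-\Psi(y'')\|^2<1/10$.

*Step 4: accuracy forbids this.* With probability $1/2$, the redrawn coordinate moves by at least $\Lambda/4$. The query $u=\lfloor y\rfloor$ then has true answer $1$ on every dataset from $\mu_y$, and $0$ on every dataset from $\mu_{y''}$. After clipping to $[0,1]$, the two expected answers differ by at least $1/2$. So $\|\Psi(y)-\Psi(y'')\|\ge\mathrm{TV}(Q_y,Q_{y''})\ge1/2$.

The expectation in Step 3 is therefore at least $1/8$, a contradiction. We conclude that $d<6\Lambda^2M^3=O(\Lambda^2N^9)$. □

### A.4 PROOFS OF THEOREM 3 AND PROPOSITION 1

Call an outcome *low* if it is a local answer below $1/2$. In the tables of this section, $+1$ means low and $-1$ means anything else. A copy has the same chance of a low outcome as the undisturbed run, since the two behave alike until a call is made.

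*Proof of Theorem 3.* Infinite Littlestone dimension implies that for every $L$ there are records $x_1,\dots,x_L$ and queries $u_1,\dots,u_L$ with $g(u_j,x_i)=\mathbf 1[i\le j]$. This is a theorem of Shelah; see Alon et al. (2019). Identify these records and queries with their indices. Fix a small $\zeta>0$ and a large integer $k$.

*Step 1: make the probabilities depend only on order.* For $t\le T$ and $0\le j\le n$, an increasing tuple of $t+n$ indices defines an experiment. Its first $t-1$ entries are the prefix. Of the other $n+1$, the $(j+1)$-st is the query at step $t$, and the rest, in increasing order, are the dataset. The true answer is $j/n$. Let $p_{t,j}$ be the probability of a low outcome.

Colour each $(T+n)$-subset of $[L]$ by the numbers $\lfloor p_{t,j}/\zeta\rfloor$, using its first $t+n$ entries for step $t$. The number of colours does not depend on $L$. By Ramsey's theorem, large $L$ gives a monochromatic set of any desired size. Delete its largest $T$ elements and call the rest $Y$. There are then constants $c_{t,j}$ such that $p_{t,j}\in[c_{t,j},c_{t,j}+\zeta)$ for all tuples in $Y$. Correctness gives $c_{t,n}\le\beta$.

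*Step 2: adjacent ranks have nearly equal probabilities.* Fix $t$ and $j\ge1$. From $Y$, choose in increasing order the prefix, $j-1$ records, a stretch of $2^{k+1}-1$ indices, and $n-j$ records. Let $z$ denote these $n-1$ records. Draw the remaining record $x$ uniformly from the $2^k$ odd positions of the stretch.

Binary search for $x$ visits even positions $v_1,\dots,v_k$. The signs $\sigma_i=\mathrm{sign}(v_i-x)$ are independent and uniform, and $v_i$ depends only on the earlier signs. By Step 1, up to an error of $2\zeta$,
$$\bar P_{z,x}(v_i)=(c_{t,j}+c_{t,j-1}-1)+\sigma_i(c_{t,j}-c_{t,j-1}).$$
So $B=\frac1k\mathbb E\sum_i\sigma_i\bar P_{z,x}(v_i)$ is within $2\zeta$ of $c_{t,j}-c_{t,j-1}$.

Now expand $\bar P_{z,x}$ by Lemma 1. The terms $\sigma_i\bar P_{z,x_0}(v_i)$ have mean zero. The terms $\sigma_if(v_i)$ are martingale differences of norm one in $L^2(P_{z,x_0})$. Therefore
$$|B|\le\tau+\frac\chi k\,\mathbb E\Big\|\sum_i\sigma_if(v_i)\Big\|_{L^2}\le\tau+\frac\chi{\sqrt k}.$$
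Summing over $j$ gives $c_{t,0}\le\beta+n(\tau+\chi/\sqrt k+2\zeta)$.

*Step 3: the run.* Take the first $T$ elements of $Y$ as the queries and the next $n$ as the dataset. Every true answer is $0$. At step $t$, a local answer of at least $1/2$ has probability at most $\beta$, and a low one has probability at most $c_{t,0}+\zeta$. Choosing $k$ and $\zeta$ so that $n\chi/\sqrt k+(2n+1)\zeta\le\xi$ completes the proof. □

*Proof of Proposition 1.* Condition on the prefix. In hybrid $i$, the records are uniform and the query is uniform subject to $u_{x_1}=\dots=u_{x_i}=1$. Hybrid 0 is the stated experiment. In hybrid $n$ the true answer is $1$, so a low outcome has probability at most $\beta$.

Fix the records $z$ other than $x=x_i$, and let $\nu$ be the query law in hybrid $i-1$. If $x$ is among $x_1,\dots,x_{i-1}$, hybrids $i-1$ and $i$ agree. Otherwise, passing to hybrid $i$ multiplies $\nu$ by $1+\sigma_x$, where $\sigma_x=2u_x-1$. By Lemma 1, the mean table entry changes by at most
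$$\tau+(1+\chi)\|\hat f(x)\|_{L^2(P_{z,x_0})},\qquad\text{where }\hat f(x)=\mathbb E_{u\sim\nu}[f(u)\sigma_x].$$
Bessel's inequality gives $\sum_x\hat f(x)^2\le1$ over the unconstrained coordinates. Averaged over $x$, the change is thus at most $\tau+e^\varepsilon/\sqrt d$. The probability of a low outcome changes by half as much, so in hybrid 0 it is at most $\beta+\frac n2(\tau+e^\varepsilon/\sqrt d)$.

Planting zeros instead of ones gives the same bound for local answers of at least $1/2$. Adding the two bounds proves the claim. □
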